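# A Tight Randomized Bound for Knapsack with Removal and Almost Exact Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

For the proportional online knapsack problem with removal, Gehnen et al. (MFCS 2026) obtain competitive ratios arbitrarily close to 1 from a correct prediction of an optimal solution, and they ask what weaker predictions can achieve. We consider predictions derived from a forecast of the instance in which every weight may be off by $\delta$. As $\delta$ tends to 0, the best expected competitive ratio of randomized algorithms tends to exactly $11-4\sqrt6\approx1.2020$.

The lower bound holds for every $\delta>0$ and every prediction computed from the forecast. For the matching upper bound, a sufficiently fine histogram of the weights is enough, and the algorithm remains 6-competitive if the histogram is wrong. In contrast, exact knowledge of the optimal profit does not allow a ratio below 1.2592.

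**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** Online knapsack, removable items, randomization, predictions, estimates

## 1 Introduction

In the *proportional knapsack problem with removal*, items arrive one by one, and an algorithm tries to end with as much weight as possible in a knapsack of capacity 1. It may discard packed items at any time, but a discarded or rejected item never returns.

An algorithm that knows all weights in advance can solve this problem optimally. One that knows them only approximately cannot: if two items add up to about 1, the smallest error decides whether they fit together. The algorithm must then choose between a packing that certainly fits and a better one that might fit, and there may be several incompatible packings of the second kind.

We determine the price of this uncertainty for randomized algorithms as the error vanishes. The answer limits all predictions that are computed from an inexact forecast, however detailed they are.

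### 1.1 Preliminaries

An instance $I$ is a sequence of items with weights $w(x)\in[0,1]$. Functions on items are extended additively to sets, and a set $T$ is *feasible* if $w(T)\le1$. In each step, the items *in hand* are the packed items and the new one, and the algorithm keeps a feasible subset of them. Its *profit* is the weight of its final set. We write $\mathrm{opt}(I)$ for the largest weight of a feasible set.

A randomized algorithm is *$c$-competitive* on a class of instances if its expected profit is at least $\mathrm{opt}(I)/c$ on each of them. The instance is fixed before the random choices are made.

A *$\delta$-forecast* assigns to each item an *estimate* $\hat w(x)\in[0,1]$ with $|\hat w(x)-w(x)|\le\delta$. We distinguish two ways of accessing it.

- With *ordered estimates*, the algorithm receives the whole sequence of estimates in advance. It can then compute any prediction based on the forecast by itself.
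- With *unordered estimates*, it receives only the multiset of estimates in advance, and each item is revealed together with its estimate.

A histogram that counts the items in intervals of length at most $\delta$ provides unordered estimates, namely the rounded weights. Throughout, let

$$c^*:=11-4\sqrt6\approx1.20204\qquad\text{and}\qquad f:=1/c^*\approx0.83192 .$$

Note that $5/6-f>0.0014$.

### 1.2 Related Work

Online knapsack problems go back to Marchetti-Spaccamela and Vercellis [12]. Iwama and Taketomi [11] introduced removal and showed that the best deterministic ratio for the proportional problem is the golden ratio. Han et al. [9] placed the randomized ratio between $5/4$ and $10/7$.

Our starting point is the work of Gehnen, Güven, Hächler, Komm, and Královič [7]. They raised the randomized lower bound to about $1.26958$ with a linear programming technique. They also studied the trade-off between the ratios for correct predictions (*consistency*) and incorrect ones (*robustness*). Their algorithms approach consistency 1, but use information about an optimal solution. They leave weaker predictions, which only describe the instance, as an open direction.

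Weight estimates were studied without removal by Gehnen, Lotze, and Rossmanith [8]. The closest result to ours is due to Balabán et al. [1], who determined the deterministic ratio with removal and ordered estimates. For both additive and multiplicative errors, it tends to $3/2$ as the error vanishes. For randomized algorithms with arbitrarily accurate estimates, we know of no earlier nontrivial lower bound, and of no published upper bound below the prediction-free $10/7$.

Frequency predictions for the general knapsack problem were introduced by Im et al. [10]. The loss of consistency under arbitrarily small errors was termed *brittleness* by Elenter et al. [4]. Other relaxations of knapsack with removal include advice [2] and recourse combined with size bounds [5]; see also the survey [3].

### 1.3 Contribution

In Section 2, we show that no randomized algorithm is better than $c^*$-competitive with ordered estimates, for any $\delta>0$. Thus no consistency guarantee below $c^*$, including those of [7, Theorem 6], can be extended to all instances close to the one from which the prediction was computed. We also prove a lower bound of $1.2592$ for algorithms that are told the optimal profit. Both proofs use the framework of [7].

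Most of the work goes into showing that $c^*$ is tight. In Section 3, we classify the idealized instances in which no set of items comes close to the capacity without reaching it. We show that at most five strategies catch every exact fit, while each guarantees a good packing if it fails. In Section 4, we derive an algorithm with unordered estimates that is $(c^*+O(\delta^{1/22}))$-competitive and 6-robust.

Together, these results show that the best ratio tends to $c^*$ in both models. In the limit, knowing the arrival order is therefore of no help in the worst case. Moreover, a fine histogram provably beats every prediction-free algorithm, since $c^*<1.26958$.

## 2 Lower Bounds

As in [7], our instances begin with a prefix in which no two items fit together. We may assume that the algorithm keeps exactly one prefix item, and we grant it the best packing of that item and the remaining input.

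### 2.1 Predictions Based on a Forecast

The hard instances of [7] end in items of very different weights, so a forecast tells them apart. We instead present both possible partners in every instance and let the error decide which of them fits, if any.

▶ **Theorem 1.** *For every $\delta>0$, no randomized algorithm with ordered estimates of error at most $\delta$ is better than $c^*$-competitive. The same holds if the algorithm also receives the histogram of the true weights for any fixed partition of $[0,1]$ into finitely many intervals.*

**Proof.** Let $v:=\sqrt{2/3}$ and $0<\eta<\min\{\delta/5,1/100\}$. The estimates are $(v,\frac13,\frac23,\frac23,\frac13)$. All three instances begin with

$$a_0=v,\qquad a_1=\tfrac13+4\eta,\qquad a_2=\tfrac23-2\eta ,$$

no two of which fit together. The table lists the last two items, the optimum, and upper bounds on the profit for each item that may have been kept.

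| | last two items | optimum | $a_0$ kept | $a_1$ kept | $a_2$ kept |
|---|---|---|---|---|---|
| $I_0$ | $\frac23-\eta,\ \frac13+5\eta$ | $v$ | $v$ | $\frac23+9\eta$ | $\frac23$ |
| $I_1$ | $\frac23-4\eta,\ \frac13+5\eta$ | $1$ | $v$ | $1$ | $\frac23$ |
| $I_2$ | $\frac23-\eta,\ \frac13+2\eta$ | $1$ | $v$ | $\frac23+9\eta$ | $1$ |

For small $\eta$, the three instances also have the same histogram. Suppose that a $c$-competitive algorithm keeps $a_0$ with probability $p$. The instance $I_0$ and the average of $I_1$ and $I_2$ give

$$\frac vc\le pv+\frac23(1-p)+9\eta\qquad\text{and}\qquad\frac1c\le pv+\frac56(1-p)+9\eta .$$

Let $t:=6v-4\in(0,1)$, so that $2/3+t/6=v$. Multiplying the inequalities by $1-t$ and $t$ and adding them yields $((1-t)v+t)/c\le v+9\eta$. As $\eta$ tends to 0, we obtain

$$c\ge1-t+\frac tv=11-6v-\frac4v=11-4\sqrt6 .\qquad◀$$

### 2.2 Predicting the Optimal Profit

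For comparison, we consider a prediction that is exact but only summarizes the instance. The proof adapts the instance and dual solution of [7, Section 3] so that the optimum is always 1.

▶ **Theorem 2.** *Let $u:=(\sqrt5-1)/2$, $a:=1-u$, and $\gamma:=a\,\mathrm e^{-a/u}$. A randomized algorithm that is told the optimal profit, the number of items, and the largest weight has a competitive ratio of at least $1/(1-\gamma)>1.2592$.*

**Proof.** Let $b_i:=\gamma+i(a-\gamma)/n$ for $0\le i\le n$. The prefix is $(a,1-b_0,\dots,1-b_{n-1})$, and no two of its items fit together. For $0\le i<n$, the last item is $b_i$ with probability $\ln(b_{i+1}/b_i)$. These probabilities sum to $a/u$. With the remaining probability, the last item is $u$. All these instances have optimum 1, the same length, and the same largest weight.

We use $b_i\ln(b_{i+1}/b_i)\le b_{i+1}-b_i$. An algorithm that keeps $1-b_j$ benefits from the last item only if it is $b_i$ with $i\le j$. Its expected profit is therefore at most

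$$1-b_j+(b_{j+1}-\gamma)\le1-\gamma+1/n .$$

Keeping $a$ gives at most $(1-a/u)+a^2/u+(a-\gamma)=1-\gamma$. The claim follows as $n$ tends to infinity. ◀

## 3 Instances with a Gap Below the Capacity

If the estimates reveal a set that surely fits and has weight at least $f$, an algorithm can simply collect it. This section treats an idealized form of the remaining case.

A *gap instance* is a nonempty instance in which every item has, besides its weight, a *size* $\sigma(x)\in(1/6,5/6)$. A set of size exactly 1 is called *tight*, and we require the following.

- **(G1)** Every item belongs to a tight set.
- **(G2)** No set has size in $[5/6,1)$.
- **(G3)** All sets of size less than 1 are feasible, and no set of size greater than 1 is.
- **(G4)** If $\sigma(x)<\sigma(y)$, then $w(x)<w(y)$.

Thus the sizes determine the feasibility of all sets except the tight ones.

Fix the multiset of sizes. A *strategy* is a deterministic online algorithm that knows this multiset and learns the size and weight of each item on arrival. It *wins* if it ends with a tight set. It has *deficit* $d$ if it ends with a set of size at least $1-d$, for all arrival orders and all admissible weights. A family of strategies is a *cover* if at least one of them wins whenever some tight set is feasible.

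▶ **Theorem 3.** *For the multiset of sizes of any gap instance, there is a cover of $k\le5$ strategies with deficits $d_1,\dots,d_k\in(0,1/2]$ such that*

$$\sum_{i=1}^k\frac1{d_i}\ge6(k-1).\tag{1}$$

We first classify the tight sets, then define the strategies, and finally select a cover.

### 3.1 The Tight Sets

We call an item *small* (S), *medium* (M), *large* (L), or *huge* (H) if its size lies in

$$(1/6,1/3],\qquad(1/3,1/2],\qquad(1/2,2/3),\qquad\text{or}\qquad[2/3,5/6),$$

respectively. Sizes within a class differ by less than $1/6$. The *shape* of a set lists the classes of its items, and a shape *occurs* if some tight set has it.

Let $e_1\le e_2\le\cdots$ be the sizes of the small items. Put $m:=e_1$, or $m:=0$ if there is no small item. If there are medium items, let $s$ be their smallest size.

▶ **Lemma 4.** *Let $T$ be a tight set.*

*(a) If $x\in T$, $y\notin T$, and $\sigma(y)<\sigma(x)$, then $\sigma(x)-\sigma(y)>1/6$.*

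*(b) If $T$ has $j$ items of some class, their sizes are the $j$ smallest sizes in that class, counted with multiplicity.*

*(c) The shape of $T$ is one of* SSS, SSSS, SSSSS, MSS, MSSS, LSS, HS, MMS, MM, ML.

*(d) All large items have the same size. Unless* MMS *occurs, all medium items have size $s$.*

**Proof.** If (a) failed, exchanging $x$ for $y$ would violate (G2). Part (b) follows from (a).

For (c), note that $T$ has at most two items that are not small. If it has two, they are MM or ML. In each case, the class boundaries leave only the listed numbers of small items.

For (d), apply (G1) and (b). A large item is the only large item of its tight set, so it has the smallest large size. If MMS does not occur, the same argument applies to a medium item, unless it lies in a set of shape MM. In that case both items have size $1/2$, and $s=1/2$ by (b). ◀

We call a tight set of shape MM or ML a *plain pair*. These are exactly the tight sets without small items, and their sizes are $s$ and $1-s$.

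### 3.2 The Strategies

Our strategies keep the lightest items of selected classes, a standard device for this problem [2, 11]. Ties in weight are broken by arrival time.

In each step, a strategy first checks whether the items in hand contain a feasible tight set. If so, it packs this set and stops. Otherwise, it forms the following list from the items in hand and keeps its longest feasible prefix.

| strategy | list |
|---|---|
| $\mathrm{Light}$ | all items, by increasing weight |
| $A_M$, $A_L$, $A_H$ | the lightest medium, large, or huge item, respectively; then the small items by increasing weight |
| $A_{ML}$ | the lightest item that is medium or large; then the small items by increasing weight |
| $A_{MM}$ | the two lightest medium items, by increasing weight |

Entries that do not exist are skipped.

Suppose that some tight set is feasible. Let $\tau$ be the first step at which the items seen contain a feasible tight set $O$, and let $y\in O$ be the item arriving at step $\tau$. Replace an item of $O\setminus\{y\}$ by a lighter item of the same class that arrived before $\tau$ and is not in $O$. The result is feasible and has size above $5/6$, so it is tight by (G2) and (G3).

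Repeating this, we may assume that the *waiting set* $W:=O\setminus\{y\}$ consists, within each class, of the lightest items that arrive before $\tau$. Its items that are not small have shape M, L, H, or MM, or there are none.

A strategy *tracks* $W$ if it discards no item of $W$ before step $\tau$. It then wins at step $\tau$.

▶ **Lemma 5.**

*(a) If the items of $W$ that are not small have shape* M, L, H, *or* MM, *then $A_M$, $A_L$, $A_H$, or $A_{MM}$, respectively, tracks $W$.*

*(b) $\mathrm{Light}$ tracks $W$ if $W$ has only small items. It also does so if $O$ contains all small items of the instance and no large or huge item.*

*(c) $A_M$ and $A_{ML}$ track $W$ if it is a single small item. $A_{ML}$ and $A_{MM}$ track $W$ if it is a single medium item.*

*(d) Suppose that $y$ is the only medium item of the instance. Then $A_M$ tracks $W$ if it has only small items, and $A_{ML}$ tracks $W$ if it is a single large item.*

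**Proof.** In (a), the items of $W$ that are not small head the list once they have arrived, and they fit together. If $W$ also contains a small item $x$, then exactly one of its items is not small. The items preceding $x$ in the list are small items of $W$ and at most one item of that other class. Together with $x$, they have size less than $\sigma(W)+1/6<1$, so $x$ is kept.

In (b), property (G4) shows that $W$ consists of the $|W|$ lightest items arriving before $\tau$, and these fit together.

In (c), a small item fits next to any medium or large item, and the lightest medium item heads the lists of $A_{ML}$ and $A_{MM}$.

In (d), no medium item arrives before $\tau$, so the items of $W$ head the respective list. ◀

By (a) and (b), the five strategies $\mathrm{Light},A_M,A_L,A_H,A_{MM}$ form a cover, which we call the *full cover*. We may omit $A_M$ if there is no medium item, $A_L$ if there is no large item, and $A_{MM}$ if MMS does not occur.

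To control the deficit, we give each strategy a *target* $d$. An item is *available* if it is packed or still to come. A *reserve* is a set of available items with size in $[1-d,1)$. A strategy can recognize reserves, since it knows the sizes still to come.

If a step that does not win would leave no reserve, the strategy *gives up* instead. It chooses a reserve that existed before this step, collects items of the corresponding sizes, and ignores all others. This is possible by (G3). Hence the strategy has deficit $d$, provided that a reserve exists at the start.

▶ **Lemma 6.**

*(a) Suppose that small items exist and $d\ge m$. Then a reserve exists at the start. If $O$ contains a small item, every strategy that tracks $W$ still wins with target $d$.*

*(b) Suppose that a plain pair exists and $d\ge s-m$. Then a reserve exists at the start. If $O$ is a plain pair and $A_M$, $A_L$, or $A_{ML}$ tracks $W$, this strategy still wins with target $d$.*

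**Proof.** A strategy that tracks $W$ keeps all of $O$ available until step $\tau$. It suffices to exhibit a reserve during this time.

(a) By Lemma 4(b), a tight set with a small item has an item of size $m$. Removing it leaves a set of size $1-m$. Apply this to $O$, and, for the initial reserve, to any tight set with a small item.

(b) A plain pair contains an item of size $1-s$. Add the lightest small item of the instance, if there is one. This gives a set of size $1-s+m<1$. The three strategies never discard that small item, since it fits next to every medium or large item. ◀

### 3.3 Choosing the Cover

**Proof of Theorem 3.** Unless stated otherwise, every strategy has target $m$. For $k$ strategies with this target, condition (1) reads as follows.

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| condition (1) | $m\le1/3$ | $m\le1/4$ | $m\le2/9$ | $m\le5/24$ |

**Case 1: There is no small item.** All tight sets are plain pairs, and all medium items have size $s$. If $s=1/2$ or there is only one medium item, then $A_{ML}$ with target $s$ is a cover by Lemmas 5(c), 5(d), and 6(b).

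Otherwise, take $A_L$ with target $s$ and $A_{MM}$ with target $1-2s$. The latter never gives up, since two medium items are always available to it. These two strategies form a cover by Lemmas 5(a), 5(c), and 6(b), and

$$\frac1s+\frac1{1-2s}-6=\frac{(3s-1)(4s-1)}{s(1-2s)}\ge0 .$$

In the remaining cases, small items exist, so $1/6<m\le1/3$.

**Case 2: There is no plain pair, and MMS occurs.** If there is only one small item, only HS and MMS can occur. Then $\mathrm{Light}$ and $A_H$ suffice by Lemma 5(a) and (b).

Otherwise, a small item lies outside a tight set of shape MMS, so $s>m+1/6$ by Lemma 4(a). Together with $m+2s\le1$, this gives $m<2/9$. If there is no large item, the full cover without $A_L$ satisfies (1).

If there is a large item, it lies in a set of shape LSS and has size $\ell\le1-2m$. Since $\ell+s>5/6$, property (G2) forces $\ell+s\ge1$. Thus $s\ge2m$ and $m\le1/5$, and the full cover satisfies (1).

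**Case 3: There is no plain pair, and MMS does not occur.** We omit $A_{MM}$, which settles $m\le2/9$.

For $m>2/9$, the shape MSSS is impossible. The shapes MSS and LSS cannot both occur, as both contain an item of size $1-e_1-e_2$. By (G1), there is no medium item or no large item. Three strategies remain, which settles $m\le1/4$.

For $m>1/4$, only HS, SSS, and MSS are possible. If MSS does not occur, take $\mathrm{Light}$ and $A_H$. If it does, all medium items have size $s=1-e_1-e_2<1/2$, and SSS does not occur. There are two possibilities.

- There is only one medium item. Then $A_M$ and $A_H$ suffice by Lemma 5(a), (c), and (d).
- There are at least two. Then $2s<5/6$ by (G2), so $s-m<1/6$. By Lemma 4(a), a tight set of shape MSS contains all small items, and $\mathrm{Light}$ and $A_H$ suffice.

In the last two cases a plain pair exists, so Lemma 4(a) gives

$$e_i<s-1/6\quad\text{for all }i.\tag{2}$$

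**Case 4: There is a plain pair, and $s<5/12$.** First let $m\le5/24$. Take the full cover, and give $A_M$ and $A_L$ the target $d:=5/12-m\ge\max\{m,s-m\}$. Then

$$\frac3m+\frac2d=\frac1m+2\Big(\frac1m+\frac1d\Big)\ge\frac{24}5+\frac8{m+d}=24 .$$

Now let $m>5/24$. Then $s-m<m$, so the target $m$ meets both parts of Lemma 6. By (2), all small sizes are below $1/4$, so sets of shape SSS, SSSS, or MSS have size below 1. Large items have size $1-s>7/12$, so sets of shape SSSSS or LSS have size above 1. The only possible tight shape with more than one small item is therefore MSSS.

By Lemma 5(a)–(c), it suffices to take $A_M$, $A_L$, and $A_H$, adding $\mathrm{Light}$ if MSSS occurs and $A_{MM}$ if MMS occurs.

If neither shape occurs, then $k=3$ and $m<1/4$. Each of the two shapes implies $1>3m+1/3$, where we use (2) for MMS. So if exactly one occurs, then $k=4$ and $m<2/9$. If both occurred, Lemma 4(b) would show that the second medium item in MMS has size $e_2+e_3\ge2m$. This would give $1\ge3m+s>4m+1/6$, contradicting $m>5/24$.

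**Case 5: There is a plain pair, and $s\ge5/12$.** The shape MMS is impossible, so all medium items have size $s$. If $s<1/2$, there is only one medium item by (G2). If $s=1/2$, there is no large item: ML is impossible, and LSS would violate Lemma 4(a). In both situations, $A_{ML}$ tracks $W$ whenever $O$ is a plain pair.

If no tight set has more than one small item, then HS is the only other possible shape. Take $A_H$ and $A_{ML}$, both with target $1/3\ge\max\{m,s-m\}$. This is a cover by Lemma 5(a) and (c), and it satisfies (1).

Otherwise, there are at least two small items. The sum $(1-s)+e_1+e_2$ exceeds $5/6$, so (G2) gives $e_1+e_2\ge s$. Hence $s+e_1+e_2\ge5/6$, and (G2) gives

$$e_1+e_2\ge1-s\ge1/2 .$$

This excludes MSSS, LSS, and SSSSS, while (2) excludes SSS. The shape SSSS requires $s=e_1+e_2=1/2$. Since MSS or SSSS occurs, we conclude that $s=1-e_1-e_2\le1-2m$.

Take $A_H$ with target $m$ and $A_{ML}$ with target $s-m$. Add a third strategy with target $m$ as follows.

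- If $s=1/2$, add $\mathrm{Light}$. Here $A_{ML}$ has the same list as $A_M$, and $s-m\ge m$, so Lemma 5(a) and (b) give a cover.
- If $s<1/2$, add $A_M$. The only possible shapes with small items are HS and MSS, which $A_H$ and $A_M$ handle by Lemma 5(a), (c), and (d).

It remains to check that $2/m+1/(s-m)\ge12$. For $m\le1/4$, we have $1/m\ge4$ and $1/m+1/(s-m)\ge4/s\ge8$. For $m>1/4$, we use $0<s-m\le1-3m$ and

$$\frac2m+\frac1{1-3m}-12=\frac{(4m-1)(9m-2)}{m(1-3m)}\ge0 .\qquad◀$$

## 4 A Matching Upper Bound

We first randomize between a cover and a safe alternative. We then reduce arbitrary estimates to gap instances.

### 4.1 Mixing the Strategies

▶ **Lemma 7.** *Let $0\le V<f$. Suppose that we may either take a sure payoff $V$, or run a strategy from the cover of Theorem 3 and receive the size of its final set. There is a distribution over these options, depending only on $V$ and the deficits, whose expected payoff is always at least $fV$, and is at least $f$ if some tight set is feasible.*

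**Proof.** Let $h:=1/\sum_i(1/d_i)$. Running strategy $i$ with probability $h/d_i$ gives an expected payoff of at least $1-kh$. If some strategy wins, this bound rises to $1-(k-1)h$.

Let $k\ge2$. By (1), the two bounds are at least $2/3$ and $5/6$. Use this mixture with probability $\lambda:=(f-V)/(5/6-V)\in(0,1)$, and take $V$ otherwise. If a tight set is feasible, the expected payoff is at least $(1-\lambda)V+5\lambda/6=f$. In any case, it is at least $f-\lambda/6$. The inequality $f-\lambda/6\ge fV$ is equivalent to $(1-V)(5-6V)\ge1-c^*V$, and

$$(1-V)(5-6V)-(1-c^*V)=6V^2-4\sqrt6\,V+4=(\sqrt6\,V-2)^2\ge0 .$$

For $k=1$, the two bounds are at least $1/2$ and $1$. With $\lambda:=(f-V)/(1-V)$, we obtain at least $f$ if a tight set is feasible, and at least $f-\lambda/2$ in any case. The inequality $f-\lambda/2\ge fV$ is equivalent to $2V^2-(4-c^*)V+1\ge0$. It holds because $(4-c^*)^2<8$. ◀

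The square in this proof vanishes at $V=\sqrt{2/3}$, the weight of the first item in Theorem 1.

### 4.2 From Estimates to Gap Instances

Estimated sums can lie at any distance from 1, whereas Section 3 needs exact ties. We create these by simultaneous Diophantine approximation, in the spirit of Frank and Tardos [6]. We only need Dirichlet's theorem: for real numbers $r_1,\dots,r_j$ and an integer $Q\ge1$, there are integers $1\le q\le Q^j$ and $p_1,\dots,p_j$ with $|r_i-p_i/q|\le1/(qQ)$ for all $i$.

▶ **Theorem 8.** *Let $\theta\le10^{-4}$ be the reciprocal of a positive integer, and let $\delta:=(\theta/2)^{22}/3$. There is a randomized algorithm with unordered estimates that is $(c^*+24\theta)$-competitive if the estimates have error at most $\delta$. For arbitrary predictions, it is 6-competitive for every outcome of its random choices.*

**Proof.** Let $\eta:=2\delta/\theta=(\theta/2)^{21}/3$. Call an item *tiny* if its estimate is below $\theta$. Until Step 5, we assume that the estimates have error at most $\delta$.

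In Steps 1 to 3, we ignore the tiny items. Let $\mathrm{opt}'$ be the optimum of the remaining instance. We construct an algorithm whose profit $X$ satisfies

$$\mathbb E[X]\ge f\cdot\mathrm{opt}'-6\theta .\tag{3}$$

**Step 1: Safe and critical sets.** A set of weight or estimated weight at most 1 has at most $2/\theta$ items. Its weight and estimated weight therefore differ by at most $\eta$.

Let $R$ be a set of largest estimated weight subject to $\hat w(R)\le1-\eta$, and put $V:=\hat w(R)$. Collecting items with the estimates of $R$ is always feasible and yields at least $V-\eta$. Call a set $T$ *critical* if $1-\eta<\hat w(T)\le1+\eta$. If no critical set is feasible, then $\mathrm{opt}'\le V+\eta$.

If some item has an estimate of at least $f$, we take it. Otherwise, if $V\ge f$ or no critical set exists, we collect $R$. In these cases (3) holds. We may thus assume that $V$ and all estimates are below $f$, and that critical sets exist.

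Call an item *critical* if it lies in a critical set. Removing an item from a critical set leaves an estimated weight of at most $1+\eta-\theta\le1-\eta$, and hence of at most $V$. Every critical item therefore has an estimate above $1-\eta-f>1/6+0.001$. In particular, critical sets have at most five items.

**Step 2: Rounding.** Let $x$ lie in a critical set $T$, and let $y$ satisfy $2\eta<\hat w(x)-\hat w(y)\le1/6$. Then $y\in T$, since otherwise exchanging $x$ for $y$ would give an estimated weight in $[f,1-\eta]$. So there are at most four such items $y$.

Choose a maximal set $\{r_1,\dots,r_j\}$ of estimates of critical items with pairwise distances above $2\eta$. By the preceding observation, an interval of length $1/6$ contains at most five of them. They all lie in $(1/6,5/6)$, so $j\le20$. Apply Dirichlet's theorem with $Q=2/\theta$. Then $q\le(2/\theta)^{20}$, and so $3\eta\le\theta/(2q)$.

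For each critical item $x$, put $\sigma(x):=p_i/q$, where $i$ is the first index with $|\hat w(x)-r_i|\le2\eta$. This size is determined by the estimates. Since $\delta\le\eta$, we have

$$|\sigma(x)-\hat w(x)|\le\theta/q\qquad\text{and}\qquad|\sigma(x)-w(x)|\le\theta/q .\tag{4}$$

We claim that the critical items form a gap instance. Their sizes lie in $(1/6,5/6)$, and all sums of sizes are multiples of $1/q$. Any six critical items have both size and weight above 1, so we only need to consider sets of at most five.

- A critical set has size within $5\theta/q+\eta<1/q$ of 1. It is therefore tight, which gives (G1).
- A set with size in $[5/6,1)$ has size at most $1-1/q$. Its estimated weight would lie in $[5/6-5\theta,1-\eta]\subseteq[f,1-\eta]$, contradicting $V<f$. This gives (G2).
- Properties (G3) and (G4) follow from (4), as $5\theta/q<1/q$.

**Step 3: Randomizing.** Using the distribution of Lemma 7, we either collect $R$ or run a strategy of Theorem 3 on the critical items. The profit is at least the payoff in that lemma minus $5\theta$. If a critical set is feasible, then $\mathbb E[X]\ge f-5\theta$. Otherwise, $\mathbb E[X]\ge fV-5\theta$ and $\mathrm{opt}'\le V+\eta$. This proves (3).

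**Step 4: Tiny items.** We simulate the above algorithm and also keep all tiny items. If this ever exceeds the capacity, we remove tiny items one at a time until the rest fits, and then stop. Tiny items weigh less than $2\theta$, so the profit is then above $1-2\theta$.

Let $D$ be the total weight of the tiny items, and put $D':=\min\{D,1-\mathrm{opt}'\}$. Since $X\le\mathrm{opt}'$, the profit is at least

$$\min\{X+D,1-2\theta\}\ge X+D'-2\theta .$$

Moreover, $\mathrm{opt}(I)\le\mathrm{opt}'+D'$. By (3), the expected profit is at least $f\cdot\mathrm{opt}(I)-8\theta$.

**Step 5: The final algorithm.** We extend the algorithm of Step 4 to arbitrary inputs by letting it empty its knapsack and stop as soon as an item contradicts the prediction. The final algorithm simulates it and keeps a maximal feasible set of items in hand that contains the simulated packing. As the only exception, if an item of weight at least $5/6$ arrives, it packs that item alone and stops.

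If such an item exists, the ratio is at most $6/5<c^*$, so assume that none does. If the whole instance is feasible, nothing is discarded and the algorithm is optimal.

Otherwise, $\mathrm{opt}(I)\ge1/2$. For estimates of error at most $\delta$, the expected profit is then at least $(f-16\theta)\cdot\mathrm{opt}(I)$, and $1/(f-16\theta)\le c^*+24\theta$.

For arbitrary predictions, consider the last step in which an item is discarded. This item weighs less than $5/6$, so by maximality the kept set weighs more than $1/6$. Nothing is discarded afterwards, and the algorithm is 6-competitive. ◀

Theorems 1 and 8 together give our main result.

▶ **Corollary 9.** *Let $c(\delta)$ be the infimum of the competitive ratios of randomized algorithms for proportional knapsack with removal, given either ordered or unordered estimates of error at most $\delta>0$. As $\delta$ tends to 0,*

$$11-4\sqrt6\ \le\ c(\delta)\ \le\ 11-4\sqrt6+O(\delta^{1/22}).$$

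## 5 Conclusion and Future Work

With arbitrarily accurate weight estimates, randomization lowers the best competitive ratio from $3/2$ to $11-4\sqrt6$. No prediction computed from such estimates can do better, and a histogram of the weights already approaches this value. An exact prediction of the optimal profit is strictly less useful.

Our result concerns the limit of vanishing error, and we have not optimized the exponent $1/22$. Determining $c(\delta)$ for every $\delta$ would include the prediction-free problem, which we do not resolve. A more accessible question is whether $c(\delta)=c^*+\Theta(\delta)$ for small $\delta$. It also remains open how far the robustness of 6 can be lowered while the consistency tends to $c^*$.
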